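# Sparsity and the Approximate Separability of Parallel Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among single-hop, single-antenna Gaussian networks, only the MAC-Z-BC network always attains its sum-capacity by coding separately over each carrier. This paper asks how much separate coding can lose in the other networks. Let $\delta$ be the largest ratio of links to nodes in a subgraph of the topology, rounded up. Joint coding never improves the sum-capacity by more than a factor $12\delta$. Conversely, every connected topology has a finite cover, with the same $\delta$, on which two carriers give a factor of at least $\delta^{1/9}/125$ when every link carries a message. Hence a family of topologies that is closed under covers, or is defined by finitely many forbidden subgraphs, is separable to within a constant factor if and only if it is sparse.

The key step is a converse valid for all codes. Suppose that in an interference channel each interference-to-noise ratio is at most $s$, and their sum at each receiver is at most $L$. Then Gaussian vector inputs, with interference treated as noise, achieve the capacity region to within $4(sL^2)^{1/3}$ nats per user. This converse also shows that, at fixed power, a static i.i.d. Rayleigh $K$-user interference channel has sum-capacity $O(K^{10/11}\log K)$ with high probability, although the ergodic sum-capacity is linear in $K$.

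## I. Introduction

A frequency-selective or time-varying wireless network is a collection of parallel Gaussian networks, one for each carrier or fading state. The simplest way to use it is to divide the power among the carriers and run an independent code on each. When this loses nothing, the network is called *separable*, and its capacity follows from the single-carrier capacity.

Interference networks are not separable [2], [3]. Cadambe and Jafar [1] showed that this is the rule: from a sum-capacity perspective, the only separable single-hop network is the MAC-Z-BC network, whose graph is a double star. Later and related work gives conditions on the channel gains under which particular interference channels are separable, exactly or at high signal-to-noise ratio [3], [7], [8].

Since nearly every network is inseparable, what matters is the size of the loss. The examples constructed in [1] have at most five nodes and gain factors of $4/3$ and $3/2$. They do not say whether such gains stay bounded in a large network or accumulate. That question is the subject of this paper, and the main result can be summarized as follows.

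*Sparse single-hop networks are separable to within a constant factor. For families of topologies that are closed under covers, or are defined by finitely many forbidden subgraphs, sparsity is also necessary.*

In particular, the gain of joint coding is at most $12$ on every tree and at most $24$ on every planar network. Yet it is unbounded on networks that look like trees up to any prescribed distance from every node. We do not prove that every individual dense topology has a large gain.

To show that the gain is large, one must show that no single-carrier code, including any lattice code, aligns interference well. We do this by proving that Gaussian inputs are nearly optimal whenever the interference comes from many weak sources. The same result shows that separate coding loses a polynomial factor in the $K$-user interference channel under ordinary Rayleigh fading.

## II. System Model: Parallel Single-Hop Networks

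**Definition 1 (Network).** A network $\mathcal N=(G,\mathcal M)$ consists of a finite bipartite graph $G$, called its *topology*, and a nonempty set $\mathcal M$ of links of $G$. The two sides of $G$ are single-antenna transmitters and receivers. For each link $(j,i)\in\mathcal M$, Transmitter $i$ has an independent message $W_{j,i}$ for Receiver $j$.

A *channel* of the network is specified by a number of carriers $F$, powers $P_i$, and complex gains $H_{j,i}(f)$ that vanish when $(j,i)$ is not a link. All nodes know the gains. On carrier $f$,
$$Y_j(f)=\sum_i H_{j,i}(f)X_i(f)+Z_j(f),$$
where the noises are independent $\mathcal{CN}(0,1)$. The average power of Transmitter $i$, summed over the carriers, is at most $P_i$.

We write $C$ for the sum-capacity. We write $C_{\rm sep}$ for the sum of the single-carrier sum-capacities, maximized over all divisions of the powers among the carriers. This is the model of [1], except that we also permit disconnected graphs and nodes without messages.

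*Notation.* Logarithms are natural and $T$ denotes a block length. For a real $N\times N$ matrix, $\tau(A)=\operatorname{tr}(A)/N$ and $\|A\|_\tau=\tau(A^{\mathsf T}A)^{1/2}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

### A. Approximate Separability

**Definition 2 (Gain).** The *joint-coding gain* $\rho(\mathcal N)$ is the supremum of $C/C_{\rm sep}$ over all channels of $\mathcal N$ with $C_{\rm sep}>0$.

Thus $\rho\ge1$, and the separable networks are those with $\rho=1$.

**Definition 3 (Density and covers).** The *density* of $G$ is
$$\delta(G)=\Big\lceil\max_{G'\subseteq G}\frac{\text{number of links of }G'}{\text{number of nodes of }G'}\Big\rceil .$$
A *cover* of $G$ is obtained by replacing each node by $m$ copies, called its *fiber*, and each link by a perfect matching between the two fibers.

We use three standard facts.

- By Hall's theorem, each link can be assigned to one of its endpoints so that every node is assigned at most $\delta$ links.
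- A subgraph attaining the maximum above has minimum degree at least $\delta$, since deleting a node of smaller degree would increase the ratio.
- The assignment and the subgraph both lift to any cover, so covers have the same density.

**Lemma 1.** *Deleting links, together with their messages, cannot increase $\rho$. The gain of a disconnected network is at most the largest gain of a component.*

The first statement follows by setting gains to zero, as in [1]. The second holds because $C$ and $C_{\rm sep}$ are both additive over components, and $C_{\rm sep}=0$ forces $C=0$.

## III. Main Result: Approximate Separability and Sparsity

### A. Background and Motivation

Joint coding can be very effective. If the cross gains change sign between two carriers, then repeating each symbol and adding the two outputs removes all interference. This idea appears in [2] and underlies ergodic alignment [4]. With fading, the sum-capacity of a $K$-user interference channel grows linearly in $K$ at fixed power [4]–[6].

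The difficulty is to bound $C_{\rm sep}$ from above. The argument of [1] finds a small inseparable sub-network. That cannot establish a large gain in a network without short cycles, because all its small sub-networks are forests. We need a converse that uses the whole graph.

For Gaussian inputs, an eigenvalue argument in the spirit of Hoffman's bound on independent sets will suffice. The known reductions to Gaussian inputs do not cover our regime. The noisy-interference results [9] require weak total interference, and the gap in [10] is of order $\log K$ bits per user. We need a gap that vanishes while the total interference tends to infinity.

### B. Main Results

**Theorem 1.**

*(a) Every network $\mathcal N=(G,\mathcal M)$ satisfies $\rho(\mathcal N)\le12\,\delta(G)$.*

*(b) Every connected topology $G$ has a finite connected cover which, with a message on every link, satisfies $\rho\ge\delta(G)^{1/9}/125$.*

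*(c) Suppose $G$ is $d$-regular, the second singular value of its biadjacency matrix is at most $2\sqrt d$, and $\mathcal M$ contains a perfect matching. Then $\rho(G,\mathcal M)\ge d^{1/9}/125$.*

*In (b) and (c), two carriers with real gains and unit powers suffice.*

For fixed $d\ge3$, the eigenvalue condition in (c) holds for almost all large $d$-regular bipartite graphs [18].

**Corollary 1.** *Let $\mathcal F$ be a family of connected topologies that either (i) is closed under finite connected covers, or (ii) consists of all connected topologies containing no subgraph from a given finite list. Then $\rho$ is bounded over the networks with topology in $\mathcal F$ if and only if $\delta$ is bounded on $\mathcal F$. In case (ii), this happens exactly when the list contains a forest. The same holds if every link is required to carry a message.*

*Remark.* The linear order in (a) cannot be improved. The fully connected $K$-user interference network has $\delta=\lceil K/2\rceil$. Give it one carrier with all gains equal to $1$. For each Transmitter $i$, add a carrier on which only the cross links from $i$ are present, with gain $1$.

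The added carriers are useless alone, so $C_{\rm sep}\le\log(1+KP)$. Used jointly, as in [3], they let each receiver decode and cancel all interference, so $C\ge K\log(1+P/2)$. Letting $P\to\infty$ gives $\rho\ge K$.

The lower bounds rest on a result about the single-carrier interference channel
$$Y_j=\sum_{i=1}^K h_{j,i}X_i+Z_j,$$
in which Transmitter $j$ has power $P_j$ and a message for Receiver $j$.

Identify $\mathbb C^T$ with $\mathbb R^N$, where $N=2T$, and let $[h]$ be the real matrix of multiplication by $h\in\mathbb C$. Define
$$J(Q,\Sigma)=\frac1N\log\frac{\det(\Sigma+Q)}{\det\Sigma}.$$
For real matrices $Q_i\succeq0$ with $\tau(Q_i)\le P_i$, Gaussian inputs with interference treated as noise achieve the rates
$$R_j^G=J\Big([h_{j,j}]Q_j[h_{j,j}]^{\mathsf T},\ I+\sum_{i\ne j}[h_{j,i}]Q_i[h_{j,i}]^{\mathsf T}\Big).\tag{1}$$
Let $\mathcal G$ be the closed convex hull of these rate tuples over all $T$. This multi-letter region includes scheduling, linear alignment over symbol extensions, and asymmetric complex signaling [11].

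**Theorem 2.** *Let $0<s\le L$. Suppose that $|h_{j,i}|^2\le s$ for all $i\ne j$, and that $\sum_{i\ne j}|h_{j,i}|^2\le L$ for all $j$. For every achievable rate tuple $R$ and every $t>0$, there is an $R^G\in\mathcal G$ such that, for all $j$,*
$$R_j\le R_j^G+2tP_j+\Big(\frac st+\frac{sL}{t^2}\Big)\sum_{i\ne j}|h_{j,i}|^2P_i.\tag{2}$$
*In particular, with unit powers, $\mathcal G$ is within $4(sL^2)^{1/3}$ nats per user of the capacity region.*

The gap does not depend on the number of users, the direct gains, or the phases. Other powers can be absorbed into the gains, which gives the form stated in the abstract.

**Theorem 3.** *Let the gains of a $K$-user interference channel be i.i.d. $\mathcal{CN}(0,1)$. There is an absolute constant $c$ such that the following hold for all sufficiently large $K$.*

*(a) With probability at least $1-2/K$, simultaneously for all power vectors, the sum-capacity of the fixed channel is at most $c(1+\bar P)K^{10/11}\log K$, where $\bar P=\frac1K\sum_iP_i$.*

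*(b) Under i.i.d. fading known to all nodes, with average power $P$ per user, separate coding over the fading states achieves a sum-rate of at most $c(1+P)K^{10/11}\log K$, even with optimal power control.*

By comparison, joint coding achieves $\frac K2\,\mathbb E\log(1+2|h_{1,1}|^2P)$ [4]. We know of no earlier sublinear upper bound for the fixed Rayleigh channel that applies to all codes.

Theorem 1(a) is proved in Appendix A and Theorem 2 in Appendix B. The proof of Theorem 2 bounds $I(X_j;Y_j)$ for arbitrary independent codewords with finitely many values. It therefore remains valid when the codewords also depend on other messages. We now derive the remaining results.

### C. Networks with a Large Gain

**Lemma 2.** *Let $Q\succeq0$, $A\succ0$ and $\Sigma,\bar\Sigma\succeq I$.*

1. *$J(Q,\Sigma)$ is nonincreasing in $\Sigma$, and $J(Q,\Sigma)\le J(Q,\bar\Sigma)+\|\Sigma-\bar\Sigma\|_\tau$.*
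2. *$J(Q,\Sigma)\le\tau(\Sigma^{-1}Q)$, and $J(Q,\Sigma)^2\le\tau(\Sigma^{-1}A)\,\tau(A^{-1}Q)$.*
3. *Replace by zero every eigenvalue of every $Q_i$ that exceeds $\epsilon^{-2}$. This lowers the rate (1) by at most $\epsilon|h_{j,j}|P_j$, and afterwards $\|Q_i\|_\tau^2\le\epsilon^{-2}P_i$.*

*Proof.* The derivative of $J$ with respect to $\Sigma$ in the direction $D$ is
$$-\tau\big((\Sigma^{-1}-(\Sigma+Q)^{-1})D\big).$$
Since $0\preceq\Sigma^{-1}-(\Sigma+Q)^{-1}\preceq I$, part 1 follows.

The first bound in part 2 comes from $\log(1+x)\le x$. For the second, $\log(1+x)\le\sqrt x$ bounds $J$ by the normalized trace norm of
$$\Sigma^{-1/2}Q^{1/2}=(\Sigma^{-1/2}A^{1/2})(A^{-1/2}Q^{1/2}).$$
By Cauchy–Schwarz, this is at most the product of the $\tau$-norms of the two factors.

For part 3, reducing the interference only helps. Removing a part $Q'$ from the desired covariance $Q+Q'$ costs $J(Q',\Sigma+Q)\le J(Q',I)\le\tau(Q'^{1/2})$. Finally, $\sqrt x\le\epsilon x$ for $x\ge\epsilon^{-2}$. ∎

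#### 1) Expanders and covers

Consider a $d$-regular topology with $K$ transmitters and $K$ receivers. Let $B$ be its biadjacency matrix divided by $d$. Given a partition of the transmitters and of the receivers into *cells*, let $\bar B$ be obtained by averaging $B$ over each block. Both matrices are doubly stochastic.

For $d^{-1/2}\le\lambda\le1$, call a matching $M$ *$\lambda$-mixing* if $|M|\ge K/4$ and, for some such partition,

- $\|B-\bar B\|\le\lambda$, and
- $M$ contains at most a fraction $1/d$ of the links between any two cells.

**Lemma 3.** *If $\mathcal M$ contains a $\lambda$-mixing matching, then some two-carrier channel with real gains and unit powers has $C/C_{\rm sep}\ge\lambda^{-2/9}/104$.*

*Proof.* Put $\epsilon=\lambda^{2/9}$, $L=\epsilon^{-2}$ and $s=L/d$. Then $s\le L\lambda^2=\epsilon^7$. Give the links of $M$ gain $1$ on both carriers. Give every other link gain $\sqrt s$ on the first carrier and $-\sqrt s$ on the second.

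*Joint coding.* Each matched transmitter repeats a symbol of power $1/2$ on both carriers, and each receiver adds its two outputs. The interference cancels and the signal-to-noise ratio is $1$. Thus $C\ge\frac K4\log2$.

*Separate coding.* Fix either carrier and allow every transmitter unit power on it.

Consider the messages of Transmitter $i$ on links outside $M$. Given all other codewords, each of their receivers sees a statistical copy of $\pm\sqrt sX_i+Z$. These messages therefore have total rate at most $\log(1+s)\le\epsilon$.

For the messages on $M$, reveal the codewords of the unmatched transmitters and apply Theorem 2. Since $sL^2\le\epsilon^3$, passing to Gaussian inputs costs at most $4\epsilon$ per user. Lemma 2(3) costs a further $\epsilon$ and ensures $\|Q_i\|_\tau^2\le L$. Set $Q_i=0$ for unmatched transmitters. It remains to bound
$$\sum_{(j,i)\in M}J(Q_i,\Sigma_j),\qquad \Sigma_j=I+L\sum_kB_{j,k}Q_k-sQ_i .$$

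Let $\bar\Sigma_j=I+L\sum_k\bar B_{j,k}Q_k$. Applying $\|B-\bar B\|\le\lambda$ to each matrix entry, and then Cauchy–Schwarz, gives
$$\sum_{(j,i)\in M}\|\Sigma_j-\bar\Sigma_j\|_\tau\le K\big(\lambda L^{3/2}+s\sqrt L\big)\le2K\epsilon.\tag{3}$$

Let $A_i$ be $I/L$ plus the average of the $Q_k$ over the cell containing $i$. Then
$$\bar\Sigma_j=L\sum_i\bar B_{j,i}A_i,\qquad \sum_i\tau(A_i^{-1}Q_i)\le K.$$
The nonnegative number $\tau(\bar\Sigma_j^{-1}A_i)$ depends only on the cells of $j$ and $i$. The second mixing condition therefore gives
$$\sum_{(j,i)\in M}\tau(\bar\Sigma_j^{-1}A_i)\le\sum_{j,i}\bar B_{j,i}\,\tau(\bar\Sigma_j^{-1}A_i)=\frac KL.$$
By Lemma 2(2) and Cauchy–Schwarz,
$$\sum_{(j,i)\in M}J(Q_i,\bar\Sigma_j)\le K/\sqrt L=K\epsilon.\tag{4}$$

By Lemma 2(1), (3) and (4), the sum-capacity of the carrier is at most $(1+4+1+2+1)K\epsilon$. Hence $C_{\rm sep}\le18K\epsilon$, and $C/C_{\rm sep}\ge(\log2)/(72\epsilon)\ge1/(104\epsilon)$. ∎

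The following property is proved in Appendix C.

**Property 1.** *Every topology of density $d\ge4$ has a finite cover containing a $d$-regular subgraph with a $(2/\sqrt d)$-mixing matching.*

*Proof of Theorem 1(b) and (c).* In (b), write $d=\delta(G)$. Both statements are trivial for $d<4$. Otherwise take $\lambda=2/\sqrt d$, and note that $104\cdot2^{2/9}<125$.

For (c), use one cell of transmitters and one cell of receivers. Every perfect matching is then $\lambda$-mixing, and Lemma 3 applies.

For (b), apply Lemma 3 to the subgraph in Property 1, with zero gain on all other links of the cover. As in Lemma 1, some component has at least the same ratio $C/C_{\rm sep}$. That component is itself a cover of the connected graph $G$. ∎

*Proof of Corollary 1.* Bounded density implies bounded gain by Theorem 1(a). In case (i), the converse is Theorem 1(b).

In case (ii), suppose first that the list contains a forest with $k$ nodes. This forest embeds greedily in every topology of minimum degree at least $k$. Hence $\delta<k$ on $\mathcal F$.

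Otherwise every listed graph contains a cycle, so $\mathcal F$ contains all connected topologies of sufficiently large girth. For each prime $p\equiv1\pmod4$, there are connected $(p+1)$-regular bipartite graphs of arbitrarily large girth whose second singular value is at most $2\sqrt p$ [17]. By Theorem 1(c), both $\delta$ and $\rho$ are unbounded. ∎

#### 2) Rayleigh fading

*Proof of Theorem 3.* Put $\epsilon=K^{-1/11}$, $s=\epsilon^5$ and $L=1/\epsilon$. Reveal to Receiver $j$ every interferer with $|h_{j,i}|^2>s$. The remaining cross gains are
$$g_{j,i}=h_{j,i}\mathbf 1\{|h_{j,i}|^2\le s\},\qquad i\ne j.$$
Set $g_{j,j}=0$. The mean $a=\mathbb E|g_{1,2}|^2=\int_0^sxe^{-x}dx$ satisfies $L/(2e)\le Ka\le L/2$.

Let $E_1$ and $E_2$ be the matrices with entries $|g_{j,i}|^2-a$ and $g_{j,i}^2$. In each, the off-diagonal entries are independent, centered, bounded by $s$, and of variance at most $s^3$. Note that $Ks^3=\epsilon^4$. By the matrix Bernstein inequality [19], each off-diagonal part has norm exceeding $x$ with probability at most
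$$2K\exp\Big(-\frac{x^2}{2\epsilon^4+2sx/3}\Big).$$
Take $x=\epsilon^2\log K$, and apply the scalar Bernstein inequality to the row and column sums. For large $K$, the following hold with probability at least $1-2/K$:

- $\|E_1\|$ and $\|E_2\|$ are at most $2\epsilon^2\log K$;
- every row and column sum of $(|g_{j,i}|^2)$ is at most $L$;
- $|h_{j,j}|^2\le2\log K$ for all $j$.

On this event, Theorem 2 with $t=\epsilon$ costs at most $4\epsilon K\bar P$ in sum-rate. Lemma 2(3) costs at most $\epsilon K\bar P\sqrt{2\log K}$ and ensures $\sum_i\|Q_i\|_\tau^2\le K\bar P/\epsilon^2$.

Let $\iota=[\sqrt{-1}]$ and $Q^\pm=\frac12(Q\pm\iota Q\iota^{\mathsf T})$. Then $Q^+$ commutes with $\iota$ and $Q^-$ anticommutes with it, so
$$[g]Q[g]^{\mathsf T}=|g|^2Q^++[g^2]Q^-.$$
Also $Q\preceq2Q^+$ and $\|Q^\pm\|_\tau\le\|Q\|_\tau$.

Let $\Sigma_j$ be the second argument in (1), with cross gains $g_{j,i}$, and let $\bar\Sigma=I+a\sum_iQ_i^+$. Then
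$$\Sigma_j-\bar\Sigma=\sum_i(E_1)_{j,i}Q_i^++\sum_i[(E_2)_{j,i}]Q_i^- .$$
Left multiplication by $[\,\cdot\,]$ makes the real $N\times N$ matrices a complex Hilbert space with norm $\|\cdot\|_\tau$. Therefore
$$\sum_j\|\Sigma_j-\bar\Sigma\|_\tau\le\sqrt K\,(\|E_1\|+\|E_2\|)\frac{\sqrt{K\bar P}}{\epsilon}\le4\epsilon K\sqrt{\bar P}\log K.$$
By Lemma 2(2),
$$\sum_jJ\big([h_{j,j}]Q_j[h_{j,j}]^{\mathsf T},\bar\Sigma\big)\le4\log K\sum_j\tau(\bar\Sigma^{-1}Q_j^+)\le\frac{4\log K}{a}\le8e\,\epsilon K\log K.$$
Adding these four terms, using Lemma 2(1), proves (a).

For (b), average (a) over the good event, using $\mathbb E\bar P\le P$. On the complement, user $j$ has rate at most $\log(1+|h_{j,j}|^2P_j)\le|h_{j,j}|\sqrt{P_j}$. By Hölder's inequality, the complement contributes at most $K\sqrt P\,(4/K)^{1/4}$ to the average sum-rate. ∎

## IV. Conclusion

Exact separability holds only for the MAC-Z-BC network, but separability to within a constant factor holds for every sparse single-hop network. Within families closed under covers or defined by finitely many forbidden subgraphs, it holds for no others. Under Rayleigh fading, coding across states is necessary for linear capacity scaling in the interference channel.

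Two questions remain open. The first is whether every individual topology of large density has a large gain, without passing to a cover. The second is the correct values of the exponents. Ours are not optimized, and the constants make the lower bounds asymptotic statements.

## Appendix A: Sparse Networks Are Approximately Separable

Fix a code of length $T$. Let $P_i^f$ be the power it uses at Transmitter $i$ on carrier $f$. For a link $\ell=(j,i)$, put $\gamma_\ell^f=|H_{j,i}(f)|^2P_i^f$.

*A separate-coding scheme.* Let $\theta_\ell^f$ and $q_\ell^f$ be nonnegative weights on the message links. Suppose that on each carrier the $\theta$'s sum to at most $1$ at every node, and the $q$'s sum to at most $1$ at every transmitter. We claim that
$$\sum_{f,\ell}\theta_\ell^f\log\Big(1+\frac{4\delta q_\ell^f\gamma_\ell^f}{\theta_\ell^f}\Big)\le4\delta\,C_{\rm sep},\tag{5}$$
where terms with $\theta_\ell^f=0$ are zero.

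Since $G$ is bipartite, $\theta^f$ is a convex combination of matchings. Say that two links of a matching *conflict* if a link of $G$ joins them. Any $k$ links of a matching span $2k$ nodes, and hence at most $2k\delta-k$ other links. So one of them conflicts with at most $4\delta-2$ of the others.

Greedy coloring thus divides every matching into $4\delta$ conflict-free classes. Schedule these classes in turn. Link $\ell$ is then free of interference for a fraction $\theta_\ell^f/(4\delta)$ of the time. Giving it average power $q_\ell^fP_i^f$ proves (5).

Now assign each link to an endpoint, with at most $\delta$ links per node. We treat the messages assigned to transmitters and those assigned to receivers as two classes.

For either class, let $W_j$ denote the messages of that class for Receiver $j$. Remove from $Y_j$ every signal arriving on a link outside the class. Those signals are independent of $W_j$ and of the remaining output, so this cannot decrease $I(W_j;Y_j)$. All sums below run over links in the class.

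*Links assigned to transmitters.* Choose numbers $x_i^f\ge0$. Give every receiver an observation $U_i(f)$ of each $X_i(f)$, in fresh Gaussian noise, at signal-to-noise ratio $e^{x_i^f}-1$. Linear estimation of $X_i(f)$ from it has average error at most $P_i^fe^{-x_i^f}$.

The $W_j$ are independent, so $\sum_jI(W_j;U)\le\sum_iI(X_i;U_i)$. The Gaussian maximum-entropy bound now gives
$$\frac1T\sum_jI(W_j;Y_j)\le\sum_f\Big(\sum_ix_i^f+\sum_jy_j^f\Big),\qquad y_j^f=\log\Big(1+\sum_i\gamma_{j,i}^fe^{-x_i^f}\Big).$$

Fix $f$, drop it from the notation, and choose $x\ge0$ to minimize $\sum_ix_i+\sum_jy_j$. Put $\theta_{j,i}=\gamma_{j,i}e^{-x_i-y_j}$. Optimality gives $\sum_j\theta_{j,i}\le1$, with equality when $x_i>0$. Also $\sum_i\theta_{j,i}=1-e^{-y_j}$. Since $y\le(1-e^{-y})(1+y)$,
$$\sum_ix_i+\sum_jy_j\le\sum_{j,i}\theta_{j,i}(x_i+y_j+1)=\sum_\ell\theta_\ell\log\frac{e\gamma_\ell}{\theta_\ell}.$$
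Each transmitter has at most $\delta$ links in this class, so (5) applies with $q_\ell^f=1/\delta$. The class contributes at most $4\delta C_{\rm sep}$.

*Links assigned to receivers.* On each carrier, build a matching within the class greedily, in decreasing order of $\gamma_\ell^f$. For a node $v$, let $\gamma_v^f$ be the weight of its matched link, or zero if it has none. Every link $\ell=(j,i)$ satisfies $\gamma_\ell^f\le\max(\gamma_i^f,\gamma_j^f)$. Call the link *light* on carrier $f$ if $\gamma_\ell^f\le\gamma_i^f$.

Give each link its own output $H_\ell(f)X_i(f)+Z_\ell(f)$, with independent noise of variance $1/\delta$. Let $V_\ell$ collect the outputs of $\ell$ on the carriers where it is light. Let $S_j(f)$ be the sum of the outputs of the other links at Receiver $j$.

That receiver has at most $\delta$ links in the class, so $Y_j$ is a degraded version of $((V_\ell)_{\ell\ni j},S_j)$. If $S_j(f)$ has $k\ge1$ terms, its signal variance is at most $k\gamma_j^f$ and its noise variance is $k/\delta$. By independence of the transmitters,
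$$I(W_j;Y_j)\le\sum_{\ell\ni j}I(W_\ell;V_\ell)+T\sum_f\log(1+\delta\gamma_j^f).$$

All the $V_\ell$ at Transmitter $i$ are degraded versions of one parallel channel with signal-to-noise ratios $\delta\gamma_i^f$. This is the enhanced receiver of [1]. Hence
$$\sum_{\ell\ni i}I(W_\ell;V_\ell)\le T\sum_f\log(1+\delta\gamma_i^f).$$

The class therefore contributes at most $2\sum_f\sum_{\ell\text{ matched}}\log(1+\delta\gamma_\ell^f)$. By (5), with $\theta=q=1$ on matched links, this is at most $8\delta C_{\rm sep}$.

Adding the two classes and applying Fano's inequality gives $C\le12\delta C_{\rm sep}$. ∎

## Appendix B: Proof of Theorem 2

A sum of weak codewords need not look Gaussian, since a code of very low rate can be decoded and removed. We show that the sum does look Gaussian once a faint observation of each codeword has been revealed.

Revealing an observation at a random small signal-to-noise ratio is a device from stochastic localization [13], [14]; related martingale methods give central limit theorems in [15]. Stein identities are combined with logarithmic Sobolev inequalities in [16], and Gaussian approximations of codebooks are used for interference converses in [12]. The feature needed here is an error per dimension that is uniform over all block lengths and all codebooks.

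**Lemma 4.** *Let $X_1,\dots,X_m$ be independent random vectors in $\mathbb R^N$ with finitely many values. Let $Z,Z_1',\dots,Z_m'$ be standard Gaussian vectors, independent of each other and of the $X_i$. For $u>0$ and $s_i\ge0$, set*
$$Y=Z+\sum_i\sqrt{s_i}X_i,\qquad U_i=\sqrt uX_i+Z_i',\qquad U=(U_1,\dots,U_m).$$
*Let $\Phi_i(u)=\mathbb E\operatorname{Cov}(X_i\mid U_i)$ and $\Sigma=I+\sum_is_i\Phi_i(u)$. Then*
$$h(Y\mid U)\ge\tfrac12\log\det(2\pi e\,\Sigma)-\tfrac12\eta(u),$$
*where*
$$\eta(u)=\sum_is_i\operatorname{tr}\big(\Phi_i(u)-\Phi_i(u+s_i)\big)+\frac1{u^2}\Big(\sum_is_i^{3/2}\sqrt{\mathbb E\|X_i\|^2}\Big)^2 .$$

*Proof.* Put $V_i=\sqrt{s_i}X_i+Z$, with the same $Z$ for every $i$. Define
$$\mu_i=\mathbb E[X_i\mid U_i],\qquad\nu_i=\mathbb E[X_i\mid U_i,V_i],\qquad\Delta_i=\nu_i-\mu_i .$$

*Step 1: an exact identity.* The variables $(X_k,U_k)_{k\ne i}$ are independent of $(X_i,U_i,V_i)$. Adding them to the conditioning does not change $\nu_i$, and the enlarged collection determines $(Y,U)$. Hence $\mathbb E[X_i\mid Y,U]=\mathbb E[\nu_i\mid Y,U]$.

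Let $Y_0=Y-\sum_i\sqrt{s_i}\mu_i$. It has mean zero and covariance $\Sigma$, and
$$Y_0=\mathbb E\Big[Z+\sum_i\sqrt{s_i}\Delta_i\ \Big|\ Y,U\Big].\tag{6}$$

*Step 2: $\mathbb E[\Delta_i\mid Z]$ is almost linear.* A sufficient statistic for $X_i$ given $(U_i,V_i)$ is
$$\sqrt{u+s_i}\,X_i+\Gamma_i,\qquad\Gamma_i=\frac{\sqrt uZ_i'+\sqrt{s_i}Z}{\sqrt{u+s_i}}.$$
The vector $\Gamma_i$ is standard Gaussian. So the error covariance of $\nu_i$ is $\Phi_i(u+s_i)$, and
$$\mathbb E\|\Delta_i\|^2=\operatorname{tr}\big(\Phi_i(u)-\Phi_i(u+s_i)\big).\tag{7}$$

Let $f_i(\Gamma_i)=\mathbb E[\nu_i\mid\Gamma_i]$. Then $\mathbb E\|f_i\|^2\le\mathbb E\|X_i\|^2$. Since $X_i$ is independent of $(\Gamma_i,Z)$, we have $\mathbb E[\nu_i\mid Z]=\mathbb E[f_i(\Gamma_i)\mid Z]$.

Expand $f_i$ in Hermite polynomials. By Mehler's formula, conditioning on $Z$ multiplies the component of degree $k$ by $(s_i/(u+s_i))^{k/2}$. We examine the components of $\mathbb E[\nu_i\mid Z]$ in turn.

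- The constant component is $\mathbb EX_i$, which equals $\mathbb E[\mu_i\mid Z]$.
- The linear component is $\mathbb E[\nu_iZ^{\mathsf T}]Z$. The error $X_i-\nu_i$ is orthogonal to $V_i$, and $X_i$ is independent of $Z$. Therefore
$$\mathbb E[\nu_iZ^{\mathsf T}]=\sqrt{s_i}\,\mathbb E[(X_i-\nu_i)X_i^{\mathsf T}]=\sqrt{s_i}\,\Phi_i(u+s_i).$$
- Every higher component has been multiplied by at most $s_i/u$.

Thus
$$\mathbb E[\Delta_i\mid Z]=\sqrt{s_i}\,\Phi_i(u+s_i)Z+r_i(Z),\qquad\mathbb E\|r_i\|^2\le\frac{s_i^2}{u^2}\,\mathbb E\|X_i\|^2.\tag{8}$$

*Step 3: the fluctuations are orthogonal.* Let $\Sigma_0=I+\sum_is_i\Phi_i(u+s_i)$ and
$$\xi=\sum_i\sqrt{s_i}\big(\Delta_i-\mathbb E[\Delta_i\mid Z]\big)+\sum_i\sqrt{s_i}\,r_i(Z).$$
Given $Z$, the $\Delta_i$ are independent. The terms of the first sum are therefore orthogonal to one another and to the second sum. By (7), (8) and the triangle inequality, $\mathbb E\|\xi\|^2\le\eta(u)$. Equation (6) becomes
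$$Y_0=\Sigma_0\,\mathbb E[Z\mid Y,U]+\mathbb E[\xi\mid Y,U].\tag{9}$$

*Step 4: passage to entropy.* Let $p_U$ be the conditional density of $Y_0$ given $U$. It is a finite Gaussian mixture, and differentiation gives $\nabla\log p_U(Y_0)=-\mathbb E[Z\mid Y,U]$. Let $\phi$ be the centered Gaussian density with covariance $\Sigma_0$. By (9),
$$\nabla\log\frac{p_U}{\phi}(Y_0)=\Sigma_0^{-1}\,\mathbb E[\xi\mid Y,U].$$

The Gaussian logarithmic Sobolev inequality [20] states that
$$D(p\,\|\,\phi)\le\tfrac12\,\mathbb E_p\big\|\Sigma_0^{1/2}\nabla\log(p/\phi)\big\|^2 .$$
Since $\Sigma_0\succeq I$, it gives $\mathbb E\,D(p_U\|\phi)\le\eta(u)/2$. Finally,
$$h(Y\mid U)=\tfrac12\log\det(2\pi\Sigma_0)+\tfrac12\operatorname{tr}(\Sigma_0^{-1}\Sigma)-\mathbb E\,D(p_U\|\phi),$$
and $\log\det\Sigma_0+\operatorname{tr}(\Sigma_0^{-1}\Sigma)\ge\log\det\Sigma+N$. ∎

*Proof of Theorem 2.* Take a code of length $T$. Regard all signals as vectors in $\mathbb R^N$, $N=2T$, and multiply them by $\sqrt2$. The noise is then standard Gaussian and $\mathbb E\|X_i\|^2\le NP_i$.

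For $u\in[t,2t]$, reveal $U_i=\sqrt uX_i+Z_i'$ for every user $i$. Put $Q_i=\Phi_i(u)$, so that $\tau(Q_i)\le P_i$. Let $R^G(u)$ be the corresponding tuple (1). We have
$$I(X_j;Y_j)\le I(X_j;U_j)+h(Y_j\mid U)-h(Y_j\mid X_j,U).$$

The first term is at most $uNP_j/2$. The second is at most the entropy of a Gaussian vector with covariance $I+\sum_i[h_{j,i}]Q_i[h_{j,i}]^{\mathsf T}$.

For the third, apply Lemma 4 to the interferers, with $s_i=|h_{j,i}|^2$. The phase of $h_{j,i}$ acts as an orthogonal matrix, which can be absorbed into $X_i$ and $U_i$. Writing $\eta_j$ for the resulting error, we obtain
$$\frac1TI(X_j;Y_j)\le R_j^G(u)+uP_j+\frac{\eta_j(u)}N.\tag{10}$$

Now average over $u\in[t,2t]$. The function $\operatorname{tr}\Phi_i$ takes values in $[0,NP_i]$, so the integral telescopes:
$$\frac1t\int_t^{2t}\operatorname{tr}\big(\Phi_i(u)-\Phi_i(u+s_i)\big)\,du\le\frac{s}{t}NP_i.$$
By Cauchy–Schwarz,
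$$\Big(\sum_{i\ne j}s_i^{3/2}\sqrt{P_i}\Big)^2\le\Big(\sum_{i\ne j}s_i^2\Big)\Big(\sum_{i\ne j}s_iP_i\Big)\le sL\sum_{i\ne j}s_iP_i.$$

The average of $R^G(u)$ lies in $\mathcal G$. Thus (10) gives (2) with $I(X_j;Y_j)/T$ on the left. Fano's inequality and compactness of $\mathcal G$ give (2) for achievable rates.

For unit powers, choose $t=(sL^2)^{1/3}$, which is at most $L$. The gap is then at most $2t+t^2/L+t\le4t$. ∎

## Appendix C: Proof of Property 1

*A regular graph over $G$.* Take a subgraph of $G$ with minimum degree at least $d$. If a node has degree $k$ in it, order its links cyclically and make $k$ copies of the node. Give the $r$th copy a half-link for each of the links $r,\dots,r+d-1$ modulo $k$.

Each original link now has $d$ half-links at either end. Join them in pairs. The result is a simple $d$-regular bipartite graph $G_0$, in which the links at any node lie over distinct links of $G$.

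*Mixing.* Marcus, Spielman and Srivastava [21] proved that every $d$-regular bipartite graph has a two-fold cover whose adjacency operator has norm at most $2\sqrt{d-1}$ on the functions that sum to zero on each fiber.

Apply this repeatedly to obtain an $m$-fold cover $G_1$ of $G_0$, with $2d\le m<4d$. Use its fibers over $G_0$ as cells. The adjacency operator commutes with averaging over fibers. Its eigenvalues on the functions with zero fiber sums are those introduced in the successive steps. Hence $\|B-\bar B\|\le2/\sqrt d$.

*The matching.* Go through the links of $G_0$ in any order. For each, choose one of its $m$ lifts that is disjoint from all previous choices. At most $2(d-1)<m$ lifts are blocked, so this is always possible.

The resulting matching contains a fraction $1/m\le1/d$ of the links between any two adjacent cells. If $G_1$ has $K$ transmitters, the matching has $dK/m>K/4$ links. It is therefore $(2/\sqrt d)$-mixing.

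*Completion to a cover of $G$.* Add isolated nodes until every node of $G$ has the same number of nodes above it. Over each link of $G$, the links of $G_1$ form a partial matching between two such sets. Extend it to a perfect matching. This gives a cover of $G$ that contains $G_1$. ∎
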